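# Adapting to Memory Length in Adversarial Bandits with Policy Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $K$-armed bandits against an adversary whose losses depend on the current action and the previous $m$ actions. When $m$ is known, the minimax policy regret over $T$ rounds is $\tilde\Theta((mK)^{1/3}T^{2/3})$. When it is unknown, existing guarantees grow linearly in $m$. We give an algorithm that is not told $m$ and attains the minimax rate for every $1\le m\le\sqrt{T/K}$, and we show that this range cannot be enlarged. More generally, we characterize the attainable regret profiles. Up to logarithmic factors, the Pareto-optimal ones are
$$m\mapsto\min\{T,\;B+(mK)^{1/3}T^{2/3}+mKT/B\},\qquad B\ge\sqrt{KT}.$$
The upper bound carries over to **(i)** general action sets, through a black-box reduction, and **(ii)** policy selection in non-stationary, partially observed systems with unknown mixing time. The algorithm probes the adversary at all dyadic time scales and bets on the slow scales against the fast ones. It abandons a fast scale only when its winnings cover the cost.

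## 1. Introduction

In many sequential decision problems, an action affects later losses. The standard model fixes functions $f_t:[K]^t\to[0,1]$ in advance. In round $t$ the learner plays an arm $a_t\in[K]$ and sees only its loss $f_t(a_1,\dots,a_t)$. Its *policy regret* (Arora et al., 2012) is
$$\mathrm{Reg}=\mathbb E\Big[\sum_{t=1}^T f_t(a_1,\dots,a_t)\Big]-\min_{a\in[K]}\sum_{t=1}^T f_t(a,\dots,a).\tag{1}$$

The difficulty of the problem is governed by the adversary's *memory*. The memory is at most $m$ if each $f_t$ depends only on $a_{t-m},\dots,a_t$. For $m=0$ the adversary is oblivious and the minimax regret is $\Theta(\sqrt{KT})$. For $1\le m\le T/K$ it is $\tilde\Theta((mK)^{1/3}T^{2/3})$, and it is attained by repeating each action for a number of rounds that depends on $m$.

The learner seldom knows $m$. The memory is also hard to measure, because the losses drift arbitrarily and only one history is ever observed. Arora et al. (2012) therefore use a batch length that ignores $m$ and obtain $\tilde O(mK^{1/3}T^{2/3})$. To our knowledge this is still the best guarantee for unknown memory. It exceeds the minimax rate by a factor of $m^{2/3}$, and it is vacuous once $m\ge(T/K)^{1/3}$.

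**Table 1.** Policy regret, ignoring logarithmic factors and truncation at $T$.

| Method | Needs $m$ | Memory $0$ | Memory $m\ge1$ |
|---|---|---|---|
| Tuned batching (Arora et al., 2012) | yes | $\sqrt{KT}$ | $(mK)^{1/3}T^{2/3}$ |
| Fixed batching (Arora et al., 2012; Wan et al., 2022) | no | $K^{1/3}T^{2/3}$ | $mK^{1/3}T^{2/3}$ |
| ProBet, any $B\ge\sqrt{KT}$ (Theorem 3.5) | no | $B$ | $B+(mK)^{1/3}T^{2/3}+mKT/B$ |
| Lower bound (Theorem 4.1) | – | $B$ | $B+(mK)^{1/3}T^{2/3}+mKT/B$ |

We determine the price of not knowing the memory, up to logarithmic factors. Our algorithm takes one parameter $B$, the regret it may suffer against an oblivious adversary. With $B=K^{1/3}T^{2/3}$ it attains the minimax rate for all $1\le m\le\sqrt{T/K}$ at once. With $B=\sqrt{KT}$ it has regret $O(\sqrt{KT})$ against oblivious adversaries and still attains the minimax rate for all $1\le m\le(T/K)^{1/4}$. A lower bound shows that no algorithm has a better trade-off.

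The method is not specific to finitely many arms or to finite memory. **(i)** It converts any bandit algorithm with a polynomial regret bound into one that matches tuned batching over a polynomial range of memories. **(ii)** It tolerates memory that only fades, which gives near-optimal policy selection in hidden-state systems whose mixing time is unknown.

Two ideas drive the result. First, a slow learner can be trained and evaluated on short *probes*. When the true memory is small, the probes cost only a small fraction of that learner's regret. Second, we never test whether the memory is long. We *bet* on the slow learners, and stop switching quickly once the winnings pay for the worst consequences of doing so. We call the algorithm *ProBet*.

### 1.1 Related Work

Losses with memory were studied by Merhav et al. (2002). Under bandit feedback, the basic tool is the reduction of Arora et al. (2012), which holds each arm for $\tau$ rounds and guarantees
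$$\mathrm{Reg}=\tilde O\big(\sqrt{KT\tau}+mT/\tau\big).$$
Cesa-Bianchi et al. (2013) and Dekel et al. (2014) showed that the exponent $2/3$ is unavoidable already for switching costs, a case of $m=1$. Wan et al. (2022) extended the reduction to anonymous delayed feedback, again with a bound linear in the unknown $m$. Related models include additive delayed effects of known length (Cesa-Bianchi et al., 2022) or unknown length (Wang et al., 2021), and stationary tallying losses (Malik et al., 2023).

One could treat $\tau$ as a model to be selected (Agarwal et al., 2017). Bandit model selection typically charges $R^2/B$ for competing with a learner of regret $R$ while protecting a baseline of regret $B$ (Marinov and Zimmert, 2021). Heuristically, this route gives $\min_\tau\{KT\tau/B+mT/\tau\}$, which is $\sqrt m\,K^{1/3}T^{2/3}$ for $B=K^{1/3}T^{2/3}$. We reach $m^{1/3}$ because our probes are much shorter than our batches.

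Several of our ingredients are known:

- Estimating a block's loss at a random position goes back to Awerbuch and Kleinberg (2008). Burn-in periods are used by Cesa-Bianchi et al. (2022) and Hu and Wager (2022).
- Dorfman and Levy (2022) handle an unknown time scale by sampling runs of every dyadic length, the longer ones more rarely.
- Our bets use the Prod update (Cesa-Bianchi et al., 2007) in its baseline-protecting form (Even-Dar et al., 2008; Sani et al., 2014). Subordinate learners receive importance-weighted losses, as in Agarwal et al. (2017).
- Auer and Chiang (2016) use negative regret to pay for a change of algorithm.
- Our trade-off lower bound follows the change-of-measure pattern of Lattimore (2015).

## 2. Background

We first state the model, in a form that also covers fading memory, and then recall the bandit algorithm that we use as a subroutine.

### 2.1 Policy Regret and Memory

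In round $t$ the learner plays $a_t$ and observes a loss $y_t\in[0,1]$. The law of $y_t$ may depend on $t$, on $a_t$, and on all earlier actions and losses. Given these, it does not depend on the learner's private randomness. Let $\ell_t(a)$ be the expected loss in round $t$ of a learner that plays $a$ in every round. Fix $a^*\in\arg\min_a\sum_t\ell_t(a)$ and set
$$\mathrm{Reg}=\mathbb E\sum_{t=1}^T\big(y_t-\ell_t(a^*)\big).$$

**Assumption 2.1 ($(m,\xi)$-memory).** For every $t>m$, every arm $a$ and every history of the first $t-m-1$ rounds, playing $a$ in rounds $t-m,\dots,t$ gives an expected loss in round $t$ within $\xi$ of $\ell_t(a)$.

An adversary with memory at most $m$ satisfies this with $\xi=0$, and $\mathrm{Reg}$ then equals (1). For a given learner, $R_m$ denotes the supremum of (1) over such adversaries.

We use the assumption through the tower rule. Suppose that $\mathcal F$ is information available when the action of round $t-m$ is chosen, and that $\mathcal F$ determines that $a$ will be played in rounds $t-m,\dots,t$. Then
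$$\big|\mathbb E[y_t\mid\mathcal F]-\ell_t(a)\big|\le\xi.\tag{2}$$

### 2.2 Notation and the Base Algorithm

We assume $T\ge K\ge2$. Intervals $[s,t]$ consist of integers, and $\tilde O$ hides logarithmic factors. In the upper bounds we take $T$ to be a power of two, which can be arranged by appending rounds of zero loss. We write
$$H=\log_2T,\qquad C=8K,\qquad\rho(N)=\sqrt{CN}.$$

The *base algorithm* with horizon $N$ draws its $n$-th arm $A_n$ from the distribution $q_n$ that minimizes $\langle q,\sum_{s<n}\hat g_s\rangle-\frac2\eta\sum_a\sqrt{q(a)}$. Here $\eta=\sqrt{2/N}$, the feedback at step $s$ is $g_s\in[0,1]$, and $\hat g_s(a)=g_s\mathbf 1\{A_s=a\}/q_s(a)$.

**Lemma 2.2** (Audibert and Bubeck, 2009; Abernethy et al., 2015). *Let $(\mathcal F_n)$ be a filtration such that $\mathcal F_n$ contains the first $n-1$ steps and $A_n\sim q_n$ given $\mathcal F_n$. Let $\mu_n(a)=\mathbb E[g_n\mid\mathcal F_n,A_n=a]$. For every fixed arm $a$,*
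$$\mathbb E\sum_{n=1}^N\big(\mu_n(A_n)-\mu_n(a)\big)\le\rho(N).$$

This form follows by taking expectations in the standard pathwise bound
$$\sum_n\langle q_n-e_a,\hat g_n\rangle\le\frac{2\sqrt K}{\eta}+\eta\sum_{n,i}q_n(i)^{3/2}\hat g_n(i)^2.$$

## 3. ProBet: Combining Multi-level Probing with Betting

ProBet runs *levels* $k=0,1,\dots,J$. Level $k$ is designed for memory at most $L_k=2^k-1$. It divides time into $N_k$ blocks of length $\tau_k=T/N_k$ and runs its own copy of the base algorithm, with horizon $N_k$ and one step per block.

Set $N_0=T$. For $k\ge1$, define
$$\varepsilon_k=\max\Big\{\Big(\frac{2^kC}{T}\Big)^{1/3},\ \frac{2^kCH}{B}\Big\},\qquad\Gamma_k=17\varepsilon_kT.$$
Let $J$ be the number of indices $k\ge1$ with $\varepsilon_k\le1$, so that $J\le H$. For $k\in[J]$, let $N_k$ be the largest power of two not exceeding $C/\varepsilon_k^2$. These definitions and $\varepsilon_{k+1}\ge2^{1/3}\varepsilon_k$ give
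$$2^kN_k\le\varepsilon_kT,\qquad\tau_k\rho(N_k)\le\sqrt2\,\varepsilon_kT,\qquad2^kN_k\varepsilon_k\le\frac BH,\qquad\sum_{j=k}^JN_j\le6N_k.\tag{3}$$
In particular, $\tau_k\ge2^k$, each block is a union of blocks of any lower level, and
$$\Gamma_k\ \ge\ 2\tau_k\rho(N_k)+14\cdot2^kN_k\ \ge\ 2\tau_k\sqrt{N_k}.\tag{4}$$
When discussing one level, we often omit the index $k$.

**Probes.** At the start of its $n$-th block $I_n$, level $k$ makes three conditionally independent draws:

- an arm $A_n$ from its base algorithm;
- a uniformly random round $S_n\in I_n$, which defines the *probe* $P_n=[S_n-L_k,S_n]\cap I_n$;
- a bit $D_n$, where $D_n=1$ means that it defers to the lower levels outside the probe.

The level *claims* the rounds of $P_n$ if $D_n=1$, and all of $I_n$ if $D_n=0$. In each round, the algorithm plays the arm of the highest level that claims that round.

The algorithm maintains a *floor* $\kappa$, initially $0$. Levels $k\le\kappa$ are *committed* and always take $D_n=0$. Levels $k>\kappa$ are *betting* and take $D_n=0$ with a probability $p_n$ specified below.

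Each level weights the losses to correct for the bets placed above it. Set $\omega^J_t=1$. For $t$ in block $I_n$ of level $k\ge1$, set
$$\omega_t^{k-1}=\begin{cases}\omega_t^k\,\mathbf 1\{t\notin P_n\}\,D_n/(1-p_n),&\text{if level }k\text{ is betting},\\0,&\text{if level }k\text{ is committed}.\end{cases}\tag{5}$$
Thus $\omega^k_t>0$ exactly when no level above $k$ claims round $t$. The rounds at which level $k$ can take a valid measurement, and the total weight of the remaining rounds, are
$$V_n=\{t:\ [t-L_k,t]\subseteq I_n\text{ and }\omega^k_s>0\text{ for all }s\in[t-L_k,t]\},\qquad U_n=\sum_{t\in I_n\setminus V_n}\omega_t^k.$$
At the end of the block, the base algorithm receives
$$g_n=\tfrac12\,\omega^k_{S_n}\,y_{S_n}\,\mathbf 1\{S_n\in V_n\}.\tag{6}$$

**Bets.** A betting level compares
$$X_n=2\tau_kg_n+U_n\qquad\text{and}\qquad Y_n=\sum_{t\in I_n}\omega_t^{k-1}y_t.$$
Here $X_n$ is a pessimistic estimate of the loss of holding $A_n$ for the whole block, and $Y_n$ estimates the loss of deferring. The level has a wealth $W_k$ and uses
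$$p_n=\frac{W_k}{24\,\Gamma_k},\qquad W_k\leftarrow W_k+p_n(Y_n-X_n).\tag{7}$$
Committing level $k$ risks regret $\Gamma_k$, so we treat $\Gamma_k$ as its price. Any level $j\ge k$ may pay that price. This rule also keeps the sum of the betting probabilities small, and hence keeps the weights bounded.

> **Algorithm 1: ProBet**
>
> **Input:** horizon $T$ and parameter $B$. Set $\kappa=0$ and $W_k=2^{-k}B$ for $k\in[J]$.
>
> **For** $t=1,\dots,T$:
> 1. While some $j>\kappa$ has $W_j\ge2\Gamma_{\kappa+1}$: halve $W_j$, increase $\kappa$ by one, and restart the base algorithm of the new level $\kappa$.
> 2. For $k=J,\dots,0$: if a block of level $k$ starts at $t$, draw its $A_n,S_n,D_n$.
> 3. Play the arm of the highest level that claims $t$, and observe $y_t$.
> 4. For each level $k$ whose block ends at $t$: feed (6) to its base algorithm and, if $k>\kappa$, update $W_k$ by (7).

Let $\nu_k$ be the number of blocks in which level $k$ bets, so that the level commits exactly when $\nu_k<N_k$. Let
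$$\Theta_k=\sum_{n\le\nu_k}p_n(Y_n-X_n)$$
be its total winnings. Our first lemma holds on every sample path and in every environment.

**Lemma 3.1.** *The wealth and the status of a level change only between its blocks. Moreover:*

*(a) All wealths are positive, and $0\le\omega_t^k\le2$. Hence $g_n\in[0,1]$ and $|Y_n-X_n|\le4\tau_k$.*

*(b) At each level $k\ge1$, $\sum_nU_n\le12\cdot2^kN_k$. At level $0$, $U_n=0$.*

*(c) For every $j\ge1$, $\Theta_j\ge-B$. For every $k\ge0$, $\sum_{j>k}\big(\Gamma_j\mathbf 1\{\nu_j<N_j\}-\Theta_j\big)\le B$.*

*Proof.* After step 1 we have $W_j<2\Gamma_{\kappa+1}$ for all $j>\kappa$. Since $\Gamma_{\kappa+1}$ never decreases, level $j$ can trigger step 1 only at $t=1$ or just after one of its own updates. At such a time, a new block starts at level $j$ and at every lower level. This proves the first claim.

(a) We use induction on time. As long as the wealths are positive, the current betting probabilities are positive and sum to at most
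$$\sum_{j>\kappa}\frac{2\Gamma_{\kappa+1}}{24\Gamma_j}\le\frac1{12}\sum_{i\ge0}2^{-i/3}\le\frac12.$$
By (5), all weights are then at most $2$. So $Y_n\in[0,2\tau]$ and $X_n\in[0,4\tau]$. The update (7) multiplies the wealth by $1+(Y_n-X_n)/(24\Gamma)$, which lies in $[\frac12,\frac32]$ by (4). The wealth therefore stays positive.

(b) If some round of $I_n$ has positive weight, then all higher levels are deferring, and the zero weights in $I_n$ come only from their probes. A round of positive weight outside $V_n$ is therefore one of the first $L_k$ rounds of its block, or one of the $L_k$ rounds that follow a higher probe. By (3), there are at most $L_k\sum_{j\ge k}N_j\le6L_kN_k$ such rounds when $k\ge1$, and there are none when $k=0$. Each has weight at most $2$.

(c) Let $\Pi_j\ge0$ be the total amount removed from $W_j$ by halving. The final wealth is positive, so $\Pi_j-\Theta_j\le2^{-j}B$. Each commitment of a level $i$ comes with its own halving, which removes at least $\Gamma_i$ from some $W_j$ with $j\ge i$. Hence $\sum_{j>k}\Gamma_j\mathbf 1\{\nu_j<N_j\}\le\sum_{j>k}\Pi_j$, and both claims follow. ∎

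Fix a level $k$. Let $\mathcal F_n$ contain everything that precedes its draws for block $I_n$, including step 1 and the draws of higher levels in the same round. Write $\mathbb E_n=\mathbb E[\,\cdot\mid\mathcal F_n]$ and $\mathcal F_n^+=\sigma(\mathcal F_n,A_n,S_n,D_n)$. Because the blocks are nested, $\mathcal F_n$ determines $(\omega^k_t)_{t\in I_n}$, $V_n$, $U_n$, $p_n$ and the event $\{n\le\nu\}$. It also determines the function
$$G_n(a)=\sum_{t\in V_n}\omega_t^k\,\ell_t(a).$$

**Lemma 3.2.** *Suppose that Assumption 2.1 holds with $m\le L_k$. Then, at level $k$:*

*(a) $\big|\mathbb E[2\tau g_n\mid\mathcal F_n,A_n]-G_n(A_n)\big|\le2\xi\tau$.*

*(b) On the event $D_n=0$, $\ \mathbb E\big[\sum_{t\in I_n}\omega^k_ty_t\mid\mathcal F_n^+\big]\le G_n(A_n)+U_n+2\xi\tau$.*

*(c) With $\delta_n=G_n(A_n)-G_n(a^*)$,*
$$\mathbb E\sum_{n\le\nu}\delta_n\le2\tau\rho(N)+4\xi T,\qquad\mathbb E\sum_{n>\nu}\delta_n\le2\tau\rho(N)\,\mathbb P(\nu<N)+4\xi T.$$

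*Proof.* Let $t\in V_n$. If $S_n=t$ or $D_n=0$, then $\mathcal F_n^+$ determines that $A_n$ is played throughout $[t-L_k,t]$, so (2) applies. Averaging over $S_n$ and $D_n$ gives (a). Summing over $V_n$, and using $y_t\le1$ elsewhere, gives (b).

By (a), $\delta_n\le2\tau(\mu_n(A_n)-\mu_n(a^*))+4\xi\tau$. For the first bound in (c), apply Lemma 2.2 to the original copy of the base algorithm, extended by zero feedback after step $\nu$. For the second, condition on the past at the stopping time $\nu+1$. On $\{\nu<N\}$, apply Lemma 2.2 to the restarted copy, padded to $N$ steps with zero feedback. ∎

We track the weighted regrets
$$\mathcal R_k=\mathbb E\sum_{t=1}^T\omega_t^k\big(y_t-\ell_t(a^*)\big),$$
noting that $\mathcal R_J=\mathrm{Reg}$. The next two lemmas are proved in Appendix A. The first says that a level whose probes are long enough has small regret, whatever the levels below it do.

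**Lemma 3.3.** *If $k\in[J]$ and Assumption 2.1 holds with $m\le L_k$, then*
$$\mathcal R_k\le24\,\Gamma_k\ln\big(1+3\cdot4^k\Gamma_k/B\big)+3\Gamma_k+B+16\xi T.$$

The second says that such a level adds little to the regret of the level below it, once its winnings are set against its price.

**Lemma 3.4.** *If $k\in[J]$ and Assumption 2.1 holds with $m\le L_k$, then*
$$\mathcal R_k\le\mathcal R_{k-1}+\mathbb E\big[\Gamma_k\mathbf 1\{\nu_k<N_k\}-\Theta_k\big]+\frac{17B}{H}+12\,mN_k+16\xi T.$$

**Theorem 3.5.** *Run Algorithm 1 with $B\ge\sqrt{KT}$. For every pair $(m,\xi)$ for which Assumption 2.1 holds,*
$$\mathrm{Reg}=O\Big(B+Q\log\big(2+m+Q/B\big)+\xi T\log T\Big),\qquad Q=(mK)^{1/3}T^{2/3}+\frac{mKT\log T}{B}.$$
*The implied constant is universal. In particular, $R_0=O(B)$.*

*Proof.* Let $k=\lceil\log_2(m+1)\rceil$, the least index with $m\le L_k$. If $m\ge1$, then $2^k\le2m$, so $\varepsilon_kT=O(Q)$. If $k>J$, then $\varepsilon_k>1$ and $\mathrm{Reg}\le T=O(Q)$. We may therefore assume $k\le J$.

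Sum Lemma 3.4 over the levels $j>k$, and use Lemma 3.1(c) and $J\le H$. This gives
$$\mathrm{Reg}\le\mathcal R_k+18B+12m\sum_{j>k}N_j+16H\xi T.$$

If $m=0$, then $k=0$ and the third term vanishes. Level $0$ has $\nu=0$, $\tau=1$ and $U_n=0$. Lemma 3.2(b,c) then gives $\mathcal R_0\le2\rho(T)+6\xi T=O(B+\xi T)$.

If $m\ge1$, then by (3) the third term is at most $72\cdot2^kN_k\le72\varepsilon_kT=O(Q)$. Lemma 3.3 bounds $\mathcal R_k$, with $\Gamma_k=O(Q)$ and $4^k\le4m^2$. ∎

Substituting two values of $B$ gives the guarantees stated in the introduction.

**Corollary 3.6.**

*(i) With $B=K^{1/3}T^{2/3}$, we have $R_m=\tilde O((mK)^{1/3}T^{2/3})$ for all $1\le m\le\sqrt{T/K}$. For $m\le\sqrt{T/K}/\log^{3/2}T$, the hidden factor is only $O(\log2m)$.*

*(ii) With $B=\sqrt{KT}$, we have $R_0=O(\sqrt{KT})$, and $R_m=\tilde O((mK)^{1/3}T^{2/3})$ for all $1\le m\le(T/K)^{1/4}$.*

## 4. A Matching Lower Bound

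Each term in Theorem 3.5 with $\xi=0$ is necessary, even for a learner that is told that the memory is either $0$ or $m$.

**Theorem 4.1.** *There is a universal $c>0$ such that, for $K\ge2$, $T\ge\max\{K,8\}$ and $1\le m\le T$, every learner satisfies $R_0\ge c\sqrt{KT}$ and*
$$R_m\ge c\min\Big\{T,\ R_0+\frac{(mK)^{1/3}T^{2/3}}{\log T}+\frac{mKT}{R_0}\Big\}.$$

*Proof Sketch.* The middle term comes from stretching the switching-cost game of Dekel et al. (2014). For the last term, all arms share a noise sequence that is refreshed every $\Theta(m)$ rounds, and all arms but the first cost an extra $\Delta$. In an alternative environment, holding one special arm for $\Theta(m)$ rounds lowers the mean of the next noise value by $2\Delta$. Finding this arm takes about $K/\Delta^2$ long runs, which cost $mK/\Delta$ in the oblivious environment. The learner cannot afford them when $\Delta$ is a small multiple of $mK/R_0$. Appendix B gives the full proof. ∎

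Given any learner, run ProBet with $B=\max\{R_0,\sqrt{KT}\}$, where $R_0$ is that learner's oblivious regret. By Theorems 3.5 and 4.1, ProBet matches its worst-case regret at every memory length, up to logarithmic factors. This proves the characterization in the abstract.

The range in Corollary 3.6(i) is also sharp. A learner with $R_1=\tilde O(K^{1/3}T^{2/3})$ has $R_m=\tilde\Omega(\min\{T,mK^{2/3}T^{1/3}\})$. For $\sqrt{T/K}\le m\le(T/K)^{2/3}$, this exceeds the minimax rate by a factor of $(m/\sqrt{T/K})^{2/3}$, up to logarithms.

## 5. Extension to General Action Sets

Let $\mathcal A$ be any action set. Let $\mathcal L$ be a class of functions $\mathcal A\to[0,1]$ that is closed under multiplication by scalars in $[0,1]$.

**Assumption 5.1.** There are $C\ge1$ and $\alpha\ge2$ with the following property. For each horizon $N$, some bandit algorithm has expected regret at most $\rho(N)=C^{1/\alpha}N^{1-1/\alpha}$ to every fixed action, against every adversary that picks each loss from $\mathcal L$ based on the earlier actions.

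Examples with $\alpha=2$ include linear bandits (Bubeck et al., 2012) and convex bandits (Bubeck et al., 2017). There $C$ is polynomial in the dimension, up to logarithmic factors. With $m$ known, batching gives policy regret of order $T(mC/T)^{1/(\alpha+1)}$.

**Theorem 5.2.** *Under Assumption 5.1, for every $B>0$ there is an algorithm with the following guarantee. Against every adversary with memory at most $m$ whose functions $\ell_t(a)=f_t(a,\dots,a)$ lie in $\mathcal L$,*
$$\mathrm{Reg}=O_\alpha\Big(\rho(T)+B+Q\log\big(2+m+Q/B\big)\Big),\qquad Q=T\Big(\frac{mC}{T}\Big)^{\frac1{\alpha+1}}+T\Big(\frac{mC\log T}{B}\Big)^{\frac1{\alpha-1}}.$$

*Proof.* Fix any comparator $a^*$. Run Algorithm 1 with the given base algorithm and with
$$\varepsilon_k=\max\big\{(2^kC/T)^{1/(\alpha+1)},\ (2^kCH/B)^{1/(\alpha-1)}\big\}.$$
Let $N_k$ be the largest power of two not exceeding $C\varepsilon_k^{-\alpha}$, and replace the constant $24$ in (7) by $8(\alpha+1)$.

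The first three inequalities in (3) hold by substitution. The fourth holds because $\varepsilon_{k+1}^{-\alpha}\le2^{-2/3}\varepsilon_k^{-\alpha}$. Since $\rho(N)\ge\sqrt N$, inequality (4) holds as well. The betting probabilities sum to at most
$$\frac1{4(\alpha+1)}\sum_{i\ge0}2^{-i/(\alpha+1)}\le\frac12,$$
so Lemma 3.1 is unchanged.

Lemma 2.2 was used only to prove Lemma 3.2(c). At a level with $m\le L_k$, the feedback (6) is the value at $A_n$ of the function
$$\tfrac12\,\omega^k_{S_n}\mathbf 1\{S_n\in V_n\}\,\ell_{S_n}(\cdot)\in\mathcal L.$$
This function is chosen without seeing $A_n$, and its conditional mean is $G_n/(2\tau)$. Assumption 5.1 therefore gives Lemma 3.2(c) with $\xi=0$. The remaining arguments apply verbatim, with $8(\alpha+1)$ in place of $24$. ∎

For $C\le T$, take $B=T(C/T)^{1/(\alpha+1)}$. Ignoring logarithms, the first term of $Q$ dominates exactly when $m\le\sqrt{T/C}$. So for every $\alpha$, ProBet matches the guarantee of tuned batching throughout the range $1\le m\le\sqrt{T/C}$.

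## 6. Application to Policy Selection with Unknown Mixing Time

Consider a system with a hidden state $s_t$ in a finite set, and $K$ candidate policies that act on the current observation. When policy $a$ is used in round $t$, the pair $(y_t,s_{t+1})$ is drawn from a law that depends on $(t,s_t,a)$. These laws are fixed in advance, are unknown to the learner, and may vary arbitrarily with $t$. The learner competes with the best single policy run from the first round.

Let $M_t^a$ be the transition matrix of the state in round $t$ under policy $a$. Let $t_{\mathrm{mix}}$ be the least $r\ge1$ such that, for all $a$ and $t$, any two rows of $M_t^a\cdots M_{t+r-1}^a$ are within total variation distance $1/2$.

**Theorem 6.1.** *Algorithm 1 with $B\ge\sqrt{KT}$ satisfies*
$$\mathrm{Reg}=\tilde O\big(B+(t_{\mathrm{mix}}K)^{1/3}T^{2/3}+t_{\mathrm{mix}}KT/B\big).$$

*Proof.* Put $m=t_{\mathrm{mix}}\lceil\log_2T\rceil$. Every $t_{\mathrm{mix}}$ rounds under one policy contract the total variation distance between any two state distributions by a factor of at least two. Suppose that $a$ is played in rounds $t-m,\dots,t$ after an arbitrary history. The law of $s_t$ is then within $1/T$ of its law under constant play of $a$. Assumption 2.1 thus holds with $\xi=1/T$, and Theorem 3.5 applies. ∎

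The bound does not depend on the number of states. An adversary with memory $m\ge1$ is such a system, with the last $m$ actions as its state and $t_{\mathrm{mix}}\le m$. By Theorem 4.1, the choice $B=K^{1/3}T^{2/3}$ is therefore minimax optimal up to logarithms for all $t_{\mathrm{mix}}\le\sqrt{T/K}$ at once.

## 7. Conclusion

We characterized the policy regret attainable in adversarial bandits whose memory is unknown. Adaptation costs only logarithmic factors for memories between $1$ and $\sqrt{T/K}$, and it has an unavoidable polynomial cost beyond that range. The same algorithm handles general action sets and fading memory. Our guarantees hold in expectation, and the upper and lower bounds differ by logarithmic factors. The exact logarithms and the high-probability trade-off remain open.

## A. Proofs of Lemmas 3.3 and 3.4

Fix $k\in[J]$ with $m\le L_k$. Write $\omega_t=\omega_t^k$ and $r_t=y_t-\ell_t(a^*)$. We begin with two estimates used in both proofs.

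*Committed blocks.* Losses are nonnegative, so $\sum_{t\in I_n}\omega_t\ell_t(a^*)\ge G_n(a^*)$. For $n>\nu$ we have $D_n=0$, and Lemma 3.2(b) gives
$$\mathbb E_n\sum_{t\in I_n}\omega_tr_t\le\mathbb E_n\delta_n+U_n+2\xi\tau.$$
By Lemma 3.1(b), $\sum_{n>\nu}U_n\le12\cdot2^kN\,\mathbf 1\{\nu<N\}$. Together with Lemma 3.2(c) and (4), this yields
$$\mathbb E\sum_{n>\nu}\sum_{t\in I_n}\omega_tr_t\le\Gamma\,\mathbb P(\nu<N)+6\xi T.\tag{8}$$

*Betting blocks.* For $n\le\nu$, let $Z_n=\sum_{t\in I_n\setminus P_n}\omega_ty_t$. By (5),
$$D_nZ_n=(1-p_n)Y_n.\tag{9}$$
The bit $D_n$ is independent of $A_n$ given $\mathcal F_n$. Applying Lemma 3.2(b) and then Lemma 3.2(a), we get
$$\mathbb E_n[(1-D_n)Z_n]\le p_n\big(\mathbb E_nG_n(A_n)+U_n+2\xi\tau\big)\le p_n\mathbb E_nX_n+4\xi\tau.\tag{10}$$

### A.1 Proof of Lemma 3.3

A probe has at most $2^k$ rounds, each of weight at most $2$. For $n\le\nu$, equations (9) and (10) therefore give
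$$\mathbb E_n\sum_{t\in I_n}\omega_ty_t\le2\cdot2^k+\mathbb E_nX_n+\mathbb E_n\big[(1-p_n)(Y_n-X_n)\big]+4\xi\tau.$$
Subtract $\sum_{t\in I_n}\omega_t\ell_t(a^*)\ge G_n(a^*)$, and bound $\mathbb E_nX_n$ by Lemma 3.2(a):
$$\mathbb E_n\sum_{t\in I_n}\omega_tr_t\le2\cdot2^k+U_n+\mathbb E_n\delta_n+\mathbb E_n\big[(1-p_n)(Y_n-X_n)\big]+6\xi\tau.$$
Now sum over $n\le\nu$. Lemma 3.1(b), Lemma 3.2(c), inequality (4) and $\Theta_k\ge-B$ give
$$\mathbb E\sum_{n\le\nu}\sum_{t\in I_n}\omega_tr_t\le\Gamma+B+\mathbb E\sum_{n\le\nu}(Y_n-X_n)+10\xi T.\tag{11}$$

We bound the last sum on every sample path. Put $u_n=(Y_n-X_n)/(24\Gamma)\in[-\frac12,\frac12]$, and suppose that $\nu\ge1$. During the last bet the floor is below $k$. So $W_k$ has been halved at most $k$ times, and $W_k<2\Gamma_{\kappa+1}\le2\Gamma$. Just after that bet, $W_k\le3\Gamma$. Since the initial wealth was $2^{-k}B$,
$$4^{-k}B\prod_{n\le\nu}(1+u_n)\le3\Gamma.$$
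Use $u\le\ln(1+u)+u^2$ for $|u|\le\frac12$, together with $|Y_n-X_n|\le4\tau$:
$$\sum_{n\le\nu}(Y_n-X_n)\le24\,\Gamma\ln\big(1+3\cdot4^k\Gamma/B\big)+\frac{16\tau^2N}{24\,\Gamma}.$$
This inequality also holds when $\nu=0$. Its last term is at most $\Gamma$ by (4). Substituting into (11) and adding (8) proves the lemma. ∎

### A.2 Proof of Lemma 3.4

We have $\mathcal R_k-\mathcal R_{k-1}=\mathbb E\sum_t(\omega_t-\omega_t^{k-1})r_t$. In committed blocks $\omega^{k-1}_t=0$, so their contribution is bounded by (8). In a betting block, (5) gives
$$\sum_{t\in I_n}(\omega_t-\omega_t^{k-1})r_t=\sum_{t\in P_n}\omega_tr_t+\Big(1-\frac{D_n}{1-p_n}\Big)\Big(Z_n-\sum_{t\in I_n\setminus P_n}\omega_t\ell_t(a^*)\Big).\tag{12}$$

*Rounds outside the probes.* Given $\mathcal F_n$, the factor $1-D_n/(1-p_n)$ has mean zero and is independent of $P_n$. The comparator term in (12) therefore vanishes in expectation. By (9),
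$$\Big(1-\frac{D_n}{1-p_n}\Big)Z_n=(1-D_n)Z_n-p_nY_n.$$
By (10), the conditional mean of this quantity is at most $-\mathbb E_n[p_n(Y_n-X_n)]+4\xi\tau$. Summed over $n\le\nu$, the second term of (12) thus contributes at most
$$-\mathbb E\,\Theta_k+4\xi T.\tag{13}$$

*Rounds inside the probes.* Call $t\in P_n$ *settled* if $[t-m,t]\subseteq P_n$ and all rounds of $[t-m,t]$ have positive weight. This property is determined by $\mathcal F_n^+$. For a settled round, (2) gives $\mathbb E[y_t\mid\mathcal F_n^+]\le\ell_t(A_n)+\xi$.

An unsettled probe round of positive weight is one of the first $m$ rounds of its probe, or one of the $m$ rounds that follow a higher probe. By (3), there are at most $6mN$ such rounds. This count involves the true memory $m$ rather than $L_k$. Writing $d_t=\ell_t(A_n)-\ell_t(a^*)\in[-1,1]$ for $t\in I_n$, we obtain
$$\mathbb E\sum_{n\le\nu}\sum_{t\in P_n}\omega_tr_t\le\mathbb E\sum_{n\le\nu}\sum_{t\in P_n}\omega_td_t+12mN+2\xi T.\tag{14}$$

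Let $\varphi=2^k/\tau\le1$. Given $\mathcal F_n$ and $A_n$, each round of $I_n$ lies in $P_n$ with probability at most $\varphi$. Equality holds except in the last $L_k$ rounds of the block. Consequently,
$$\mathbb E\Big[\sum_{t\in P_n}\omega_td_t\ \Big|\ \mathcal F_n,A_n\Big]\le\varphi\Big(\sum_{t\in I_n}\omega_td_t+2L_k\Big)\le\varphi\big(\delta_n+U_n+2\cdot2^k\big).$$
Sum over $n\le\nu$, and apply Lemma 3.1(b), Lemma 3.2(c), (4) and (3):
$$\mathbb E\sum_{n\le\nu}\sum_{t\in P_n}\omega_td_t\le\varphi\Gamma+4\xi T=17\cdot2^kN\varepsilon_k+4\xi T\le\frac{17B}H+4\xi T.\tag{15}$$
Combining (8), (13), (14) and (15) proves the lemma. ∎

## B. Proof of Theorem 4.1

We use two known lower bounds for $K$-armed bandits over $n$ rounds with oblivious losses in $[0,1]$.

- The minimax regret is at least $\frac1{20}\min\{n,\sqrt{Kn}\}$ (Auer et al., 2002).
- If each change of arm costs one additional unit and $n\ge\max\{K,6\}$, the minimax regret is $\Omega(K^{1/3}n^{2/3}/\log n)$ (Dekel et al., 2014).

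Together they show that the switching-cost game has minimax regret $\Omega(\min\{n,K^{1/3}n^{2/3}/\log n\})$ for all $n\ge2$.

The first result gives $R_0\ge\sqrt{KT}/20$. Also $R_m\ge R_0$, since an oblivious adversary has memory at most $m$. It remains to prove each of the other two terms, truncated at $T$.

Let $b=\min\{\lceil m/2\rceil,\lfloor T/8\rfloor\}$ and $n=\lfloor T/b\rfloor$. Then
$$b\ge m/16,\qquad2b\le m+1,\qquad n\ge8,\qquad nb\ge T/2.$$
Split the first $nb$ rounds into $n$ *epochs* of length $b$, and let all later losses be zero. A loss that depends only on actions in the current and previous epochs has memory at most $m$.

**The switching term.** Let $h_1,\dots,h_n:[K]\to[0,1]$, and let $x_i$ be the first action of epoch $i$. In every round of epoch $i$, charge
$$\tfrac12\big(h_i(x_i)+\mathbf 1\{i\ge2,\ x_i\ne x_{i-1}\}\big).$$
A player in the $n$-round switching-cost game can simulate this environment from its own feedback. The policy regret of the simulated learner is $b/2$ times that player's regret. Hence
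$$R_m=\Omega\big(\min\{T,\ (mK)^{1/3}T^{2/3}/\log T\}\big).$$

**The trade-off term.** Set
$$\Delta=\min\Big\{\frac1{16},\ \frac{b(K-1)}{512R_0}\Big\}.$$
Before the game, draw independent bits $\beta_i\sim\mathrm{Ber}(\frac12)$ and $\beta_i'\sim\mathrm{Ber}(\frac12-4\Delta)$ for $i\in[n]$.

In environment $0$, the loss in a round $t$ of epoch $i$ is
$$\tfrac12\beta_i+\Delta\,\mathbf 1\{a_t\ne1\}.$$
Environment $j\in\{2,\dots,K\}$ is the same, except that $\beta_i'$ replaces $\beta_i$ whenever $i\ge2$ and arm $j$ was played throughout epoch $i-1$. For every realization of the bits, environment $0$ is oblivious and environment $j$ has memory at most $m$. We write $\mathbb E^{(j)}$ for expectation in environment $j$.

Let $n_j$ be the number of epochs among the first $n-1$ in which only arm $j$ is played. In environment $0$, each pull of an arm other than $1$ during the epochs adds exactly $\Delta$ to the regret. So some $j\ge2$ satisfies
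$$\mathbb E^{(0)}n_j\le\frac{R_0}{b\Delta(K-1)}.\tag{16}$$

Fix this $j$. Each epoch reveals one bit. Its conditional law differs between environments $0$ and $j$ only after an epoch counted by $n_j$, and then the divergence is $-\frac12\ln(1-64\Delta^2)\le64\Delta^2$. By the chain rule and (16), the KL divergence between the two laws of the whole interaction is at most
$$64\Delta^2\,\mathbb E^{(0)}n_j\le\frac{64\Delta R_0}{b(K-1)}\le\frac18.$$
Pinsker's inequality now gives $\mathbb E^{(j)}n_j\le\mathbb E^{(0)}n_j+n/4$.

We claim that $R_m\ge\Delta bn/4$. If $R_0\ge\Delta bn/4$, this follows from $R_m\ge R_0$. Otherwise (16) gives $\mathbb E^{(0)}n_j\le n/4$, and so $\mathbb E^{(j)}n_j\le n/2$.

In environment $j$, each epoch counted by $n_j$ costs an extra $\Delta b$ and lowers the expected loss of the next epoch by $2\Delta b$. The learner's expected total loss is therefore at least $nb/4-\Delta b\,\mathbb E^{(j)}n_j$. Constant play of $j$ has expected total loss $nb/4-\Delta b(n-2)$. The worst case over the bits is at least the average, so
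$$R_m\ge\Delta b\big(n-2-\mathbb E^{(j)}n_j\big)\ge\Delta b\,(n/2-2)\ge\Delta bn/4.$$
This proves the claim. It follows that $R_m\ge\Delta T/8=\Omega(\min\{T,\ mKT/R_0\})$, which completes the proof. ∎
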